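\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\B}{{\bf b}}
\newcommand{\f}{{\bf f}}
\newcommand{\M}{{\bf M}}
\newcommand{\G}{{\bf G}}
\newcommand{\LL}{{\cal L}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{How to Find a Minimum-Entropy Coupling up to an Error Exponentially Small in the Min-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\p^{(1)},\ldots,\p^{(k)}$ be probability distributions on $n$ points, and let $\OPT$ be the least entropy of a joint distribution with these marginals. Cicalese, Gargano and Vaccaro showed how to come within $1$ bit of $\OPT$ in polynomial time when $k=2$, and within $\lceil\log k\rceil$ bits in general. Recent approximation schemes reach any error $\varepsilon$, in time exponential in a power of $1/\varepsilon$. We give a deterministic polynomial-time algorithm whose error is
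$$O\bigl(\tau\log^5(2/\tau)\bigr),\qquad\text{where }\ \tau=\min_i\max_j p^{(i)}_j ,$$
with a constant independent of $n$ and $k$. The error is thus exponentially small in the largest min-entropy of a marginal. If one marginal is uniform, it is $O((\log n)^5/n)$, whatever the others are.

The dependence on $\tau$ is optimal up to the power of the logarithm. Already for $k=2$, error $O(\tau^{1+\eta})$ is NP-hard for every $\eta>0$, and the Exponential Time Hypothesis rules out error $\tau/\log^c(2/\tau)$ for some constant $c$.

We also extend the algorithm to reach any prescribed error, in time that is exponential only in a polynomial of the number of large entries of the input.
\end{abstract}

\section{Introduction and Motivations}

Which joint distributions are compatible with given marginals, and which of them make the variables most dependent? These questions have been studied since the work of Hoeffding \cite{Hoeff} and Fr\'echet \cite{frechet}. If dependence is measured by Shannon entropy, they lead to the \emph{minimum-entropy coupling} problem: given distributions $\p^{(1)},\ldots,\p^{(k)}$ on $n$ points, find a joint distribution with these marginals whose entropy has the least possible value $\OPT$. The problem is strongly NP-hard even for two distributions $\p$ and $\q$ \cite{KSS15}.

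Cicalese, Gargano and Vaccaro \cite{CGV17,CGV19} gave a polynomial-time algorithm that couples $\p$ and $\q$ with entropy at most $H(\p\land\q)+1\le \OPT+1$ bits, where $\p\land\q$ is the greatest lower bound in the majorization order. For $k$ marginals their error is $\lceil\log k\rceil$ bits. Li \cite{Li21} lowered this to $2$ bits. The greedy algorithm of Kocaoglu \emph{et al.} \cite{ko+} was then shown to have error at most $\log e$ bits \cite{C22}, and later at most about $0.53$ bits for $k=2$ and $1.22$ bits in general \cite{CKQGK}. Compton \cite{C25} obtained an arbitrarily small error $\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)\exp(O(k))}$. The strongest result we know is due to Wang \cite{W26}, who reaches error $\varepsilon$ for every $k$ in time $2^{\widetilde O(\varepsilon^{-2})}\LL^{O(1)}$, where $\LL$ is the length of the input. Within polynomial time, this bound does not allow an error below order $(\log \LL)^{-1/2}$.

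In this paper we replace the constant error of \cite{CGV17} by one that vanishes almost linearly in
\begin{equation}\label{eq:tau}
\tau=\min_{i}\max_j p^{(i)}_j=2^{-\max_i H_\infty(\p^{(i)})},
\end{equation}
which is the largest component of $\p^{(1)}\land\cdots\land\p^{(k)}$. Our algorithm has no accuracy parameter, runs in time $\LL^{O(1)}$, and returns a coupling of entropy at most $\OPT+O(\tau\log^5(2/\tau))$ (Theorem~\ref{th:main}). It suffices that \emph{one} marginal be spread out, and the number of marginals does not enter the error. The bound is asymptotic, and says nothing new when $\tau$ is a large constant. For such inputs, Section~\ref{sec:large} gives an algorithm for any prescribed error, whose cost is governed by the number of large entries. Section~\ref{sec:hard} shows that, under standard assumptions, only the power of the logarithm in Theorem~\ref{th:main} can be improved.

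\smallskip
Small values of $\tau$ occur naturally. In perfectly secure steganography \cite{stego}, a ciphertext that is uniform on $\lambda$ bits is coupled with an arbitrary covertext distribution, and a coupling of minimum entropy carries the most information. Here $\tau\le2^{-\lambda}$, and our error is $O(\lambda^52^{-\lambda})$. Similarly, the error decays exponentially with the block length if one marginal is the law of a block of i.i.d.\ nonconstant symbols. In both cases the running time is polynomial in the size of the probability tables. For two variables, the same error bound holds for the maximum mutual information $H(\p)+H(\q)-\OPT$ studied in \cite{KSS15}, and for the distance $2\OPT-H(\p)-H(\q)$ of Vidyasagar \cite{V12}.

\smallskip
Our theorem is analogous to the additive guarantee of Karmarkar and Karp \cite{KK} for bin packing, and we too round a configuration linear program. The use of such a program for couplings is due to Wang \cite{W26}. Lemmas~\ref{lem:repair} and \ref{lem:share} below are variants of the common deletion and slot rounding steps of that paper. The rounding in \cite[Lemma 2.7]{W26} loses a number of atoms proportional to the number of atom sizes in use. Our main technical contribution, Lemma~\ref{lem:fill}, loses only polylogarithmically many, even when the bins are far larger than the atoms. The earlier ideas on which it builds are credited where they are used.

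\section{Mathematical Preliminaries}

We write $\log$ for the binary logarithm. From now on entropies are measured in nats. Put $\varphi(w)=w\ln(1/w)$. This function is concave and subadditive, increases on $[0,1/e]$, and satisfies $\varphi'\ge-1$ on $(0,1]$. For a nonnegative vector, array or multiset $A$, we let $H(A)$ be the sum of $\varphi$ over its entries. Inputs are rational, and couplings are output as lists of their nonzero entries. All constants hidden by $O(\cdot)$ are absolute.

\begin{definition}
Let $\B^{(1)},\ldots,\B^{(k)}$ be nonnegative vectors of length $n$ with a common sum $\mu\le1$. A \emph{coupling} of them is a nonnegative $k$-dimensional array with these marginals. We view each entry of $\B^{(i)}$ as the capacity of a \emph{bin}, and we call the elements of a multiset of positive numbers \emph{atoms}. A \emph{packing} into $\B^{(i)}$ assigns atoms to bins without exceeding any capacity. Its \emph{free space} is the vector of unused capacities.
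\end{definition}

Suppose that the same multiset is packed into every $\B^{(i)}$ with no free space. Recording the $k$ bins of each atom gives a coupling. Atoms with the same $k$ bins are merged, which cannot increase the entropy. We also use the following standard consequence of concavity.

\begin{fact}\label{fact:vertex}
The minimum entropy is attained at a vertex of the polytope of couplings. At a vertex, the columns of the constraint matrix that correspond to nonzero entries are linearly independent, so there are at most $kn$ such entries. If $k=2$ and all marginal entries are multiples of a number $\gamma$, then so are all entries of a vertex.
\end{fact}

For $t>0$ let $\Phi_t(A)=\sum_{w\in A}\min\{w,t\}$. The function $w\mapsto\min\{w,t\}$ is nondecreasing and subadditive, and
\begin{equation}\label{eq:int}
\int_0^1\min\{w,t\}\,\frac{dt}{t}=\varphi(w)+w\qquad(0\le w\le1).
\end{equation}
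The next bound on the greedy algorithm comes from \cite[Sec.~4.2]{CKQGK}. We include its proof for completeness.

\begin{lemma}\label{lem:greedy}
A coupling of $\B^{(1)},\ldots,\B^{(k)}$ with entropy at most $\int_0^1\max_i\Phi_t(\B^{(i)})\,dt/t$ can be found in polynomial time.
\end{lemma}
\begin{IEEEproof}
Repeatedly select a largest entry of each vector, let $w$ be the least of the selected entries, create an atom $w$, and subtract $w$ from all the selected entries. Every step makes some entry zero, so there are at most $kn$ steps. At the first step with $w\le t$, all entries of some vector are at most $t$. The mass left at that moment is therefore at most $\max_i\Phi_t(\B^{(i)})$, and this bounds the total mass of the atoms of size at most $t$. Now use $\varphi(w)=\int_w^1 w\,dt/t$.
\end{IEEEproof}

Write $\vol(W)$ for the sum of the atoms of $W$. The marginals may leave different atoms of $W$ unpacked. The following lemma reconciles them at a cost that does not depend on $k$ (compare \cite[Lemma 2.2]{W26}).

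\begin{lemma}\label{lem:repair}
Let $W$ be a multiset of atoms of size at most $\theta$, with $\vol(W)\le\mu$. For each $i$, suppose we are given a packing of some submultiset of $W$ into $\B^{(i)}$, with free space $\f^{(i)}$. Let $\delta=\max_i\sum_jf^{(i)}_j$. Then one can find in polynomial time a coupling $\M$ with
$$H(\M)\le H(W)+2\delta+\theta+\int_0^1\max_i\Phi_t(\f^{(i)})\,\frac{dt}{t}.$$
\end{lemma}
\begin{IEEEproof}
List $W$ in nonincreasing order. Let $R$ be the shortest initial segment of volume at least $2\delta$, or $R=W$ if there is none. Then $\vol(R)\le2\delta+\theta$. We first pack all of $W\setminus R$ into each $\B^{(i)}$. For this we may assume $R\ne W$.

Fix $i$. Since $\vol(W)\le\mu$, the unpacked atoms have volume at most $\delta$. Let $a$ be the volume of those that belong to $R$, so that the others have volume at most $\delta-a$. Remove the atoms of $R$ from the packing. They leave holes of total size at least $2\delta-a$, and each hole is at least as large as any atom outside $R$. Insert the unpacked atoms of $W\setminus R$ in nonincreasing order, each into any hole with enough room. Suppose that an atom $w$ fits in no hole. Then every hole contains an atom of size at least $w$ and has room less than $w$, so it is at least half full. The volume already inserted is thus at least $\delta-a/2$. Together with $w$ this exceeds $\delta-a$, a contradiction.

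Let ${\bf g}^{(i)}$ be the new free space. In each bin it is at most the old free space plus the sizes of the holes. Hence $\Phi_t({\bf g}^{(i)})\le\Phi_t(\f^{(i)})+\Phi_t(R)$. The vectors ${\bf g}^{(i)}$ have a common sum, and we couple them by Lemma~\ref{lem:greedy}. By (\ref{eq:int}), the resulting atoms and those of $W\setminus R$ have total entropy at most
$$H(W\setminus R)+H(R)+\vol(R)+\int_0^1\max_i\Phi_t(\f^{(i)})\,\frac{dt}{t}.$$
\end{IEEEproof}

We shall also need fractional multisets. Given a finite set $S\subset(0,1]$ of sizes, a \emph{count vector} is a vector $x\in\mathbb R_{\ge0}^S$. We identify a multiset with its integral count vector, and put
\begin{gather*}
N_x(t)=\sum_{s\ge t}x_s,\qquad \vol(x)=\sum_s s\,x_s=\int_0^1N_x(t)\,dt,\\
\cost(x)=\sum_s\varphi(s)\,x_s=\int_0^1\varphi'(t)N_x(t)\,dt .
\end{gather*}
Let $W(x)$ be the multiset defined by $N_{W(x)}(t)=\lfloor N_x(t)\rfloor$ for all $t>0$. If all sizes are at most $1/e$, these formulas give
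\begin{equation}\label{eq:floor}
\vol(W(x))\le\vol(x),\qquad H(W(x))\le\cost(x).
\end{equation}
The last lemma of this section uses the slot technique of Shmoys and Tardos \cite{ST}.

\begin{lemma}\label{lem:share}
Let $x$ and $x^g$, for $g$ in a finite set, be count vectors with $\sum_gx^g\le x$. There are disjoint submultisets $W^g$ of $W(x)$ such that
\begin{equation}\label{eq:share}
N_{x^g}(t)-2\le N_{W^g}(t)\le\lceil N_{x^g}(t)\rceil\qquad\text{for all }t>0 .
\end{equation}
They can be found in time polynomial in the length of the data and in $\sum_sx_s$. If $x^g$ is supported on sizes at most $v$, then all atoms of $W^g$ are at most $v$, and $\vol(W^g)\ge\vol(x^g)-2v$.
\end{lemma}
\begin{IEEEproof}
Starting from $0$, lay out consecutive intervals of lengths $x_s$, in decreasing order of $s$. The sizes $s\ge t$ then occupy $(0,N_x(t)]$. Inside the interval of $s$, mark disjoint subintervals of lengths $x^g_s$, one for each $g$. Cut the set marked by $g$, from left to right, into \emph{pieces} of measure one, and discard the incomplete remainder. Join a piece to a positive integer $a$ if it meets $(a-1,a]$ in positive measure. Any $h$ pieces have total measure $h$, so they have at least $h$ neighbors. By Hall's theorem, the pieces can be matched to distinct integers. If a piece of $g$ is matched to $a$, put the $a$-th largest atom of $W(x)$ into $W^g$, provided that this atom exists.

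The $a$-th largest atom exists and is at least $t$ exactly when $a\le N_x(t)$. A piece matched to such an $a$ meets $(0,N_x(t)]$ in positive measure, and at most $\lceil N_{x^g}(t)\rceil$ pieces of $g$ do so. Conversely, $\lfloor N_{x^g}(t)\rfloor$ pieces of $g$ lie inside $(0,N_x(t)]$. They are matched to distinct integers $a\le\lceil N_x(t)\rceil$, and at most one of these integers exceeds $N_x(t)$. This proves (\ref{eq:share}). The last claim follows from the upper bound for $t>v$, and by integrating the lower bound over $(0,v]$.
\end{IEEEproof}

\section{Approximating $\OPT$ within $O(\tau\log^5(2/\tau))$}\label{sec:main}

The goal of this section is to construct a coupling $\M$ with $H(\M)\le\OPT+O(\tau\log^5(2/\tau))$. The lower bound $H(\p\land\q)$ is too weak for this purpose. Indeed, let $\p$ and $\q$ be uniform on $2N$ and $3N$ points, so that $\p\land\q=\q$. By Fact~\ref{fact:vertex}, some optimal coupling has all its nonzero entries equal to $1/(6N)$ or $2/(6N)$. Each of its $2N$ rows has sum $3/(6N)$, and so contains an entry $1/(6N)$. Thus $\OPT\ge H(\p\land\q)+(\ln2)/3$, however small $\tau$ is. We use a linear program instead.

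With Section~\ref{sec:large} in mind, we work with nonnegative vectors $\B^{(1)},\ldots,\B^{(k)}$ of length $n$ and common sum $\mu\le1$, and with a rational number $\theta$ such that $1/n\le\theta\le1/4$. Call a coupling \emph{admissible} if it has at most $kn$ nonzero entries, all at most $\theta$.

\begin{definition}\label{def:conf}
Let $E=\lceil\log(kn^5)\rceil$. The set $S$ of \emph{sizes} consists of the numbers $s\le\theta$ that, for some integer $h$ with $1\le h\le E$, lie in $[2^{-h},2^{1-h})$ and are multiples of $4^{-h}$.

A bin of capacity $b$ is \emph{active} if $b\ge n^{-2}$. For such a bin put $\rho=\min\{b,\theta\}$. The bin belongs to \emph{class} $\ell$ if $2^{-\ell-1}<\rho\le2^{-\ell}$. A \emph{configuration} for it is a multiset $c$ of sizes with
$$(1-2\rho)\,b\le\vol(c)\le b .$$
\end{definition}

Every class satisfies $\ell\ge\ell_0:=\lfloor\log(1/\theta)\rfloor\ge2$ and $2^\ell\le n^2$. Each marginal has fewer than $2^{\ell+1}$ bins of class $\ell$, and their configurations use only sizes at most $2^{-\ell}$.

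Our linear program has a count vector $x\in\mathbb R^S_{\ge0}$, and a count vector $y^{ij}$ for each active bin $j$ of each marginal $i$:
\begin{equation}\label{eq:LP}
\begin{aligned}
\text{minimize }\ &\cost(x)\\
\text{subject to }\ &\vol(x)\le\mu,\qquad \textstyle\sum_jy^{ij}\le x\quad(i=1,\ldots,k),\\
&y^{ij}\text{ is a convex combination of configurations for bin $j$ of $\B^{(i)}$}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:LP}
If $\M^*$ is an admissible coupling, then (\ref{eq:LP}) is feasible and its value is at most $H(\M^*)$. Whenever (\ref{eq:LP}) is feasible, a solution within $2\theta$ of its value can be found in polynomial time, together with the convex combinations that represent the $y^{ij}$.
\end{lemma}
\begin{IEEEproof}
Discard the entries of $\M^*$ below $2^{-E}$, and round every other entry down to $S$. Let $x$ count all the rounded entries, and let $y^{ij}$ count those in bin $j$ of marginal $i$. Rounding an entry $w\in[2^{-h},2^{1-h})$ loses less than $4^{-h}\le w^2$. The entries in an active bin of capacity $b$ are at most $\rho$, so the bin loses at most
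$$\rho b+kn2^{-E}\le\rho b+n^{-4}\le2\rho b .$$
Hence each $y^{ij}$ is a configuration, and the solution is feasible. Since $\varphi$ increases on $[0,\theta]$, we have $\cost(x)\le H(\M^*)$.

For the second claim we use the usual flow formulation. For a bin of capacity $b$, take the multiples of $4^{-E}$ in $[0,b]$ as vertices, with an arc labeled $s$ from $v$ to $v+s$ for each $s\in S$. Configurations are the label counts of the paths from $0$ to the vertices $v\ge(1-2\rho)b$. Their convex combinations are therefore the label counts of unit flows in this acyclic graph, whose size is polynomial in $kn$. Such a flow decomposes into polynomially many paths. Finally, replace each $\varphi(s)$ by a rational number within $\theta s$ of it. This changes the cost of every feasible solution by at most $\theta$.
\end{IEEEproof}

The next lemma is the core of the paper. Its proof is deferred to Subsection~\ref{sec:lemmas}, and the intuition behind it is given in Subsection~\ref{sec:informal}.

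\begin{lemma}\label{lem:fill}
There is an absolute constant $C$ with the following property. Given a feasible solution of (\ref{eq:LP}) and a marginal $i$, one can find in polynomial time a packing of a submultiset of $W(x)$ into $\B^{(i)}$ such that, for every $\ell$, the bins of class $\ell$ have total free space at most $C\ell^42^{-\ell}$.
\end{lemma}

\begin{algorithm}[ht]
\small
{\bf Input:} vectors $\B^{(1)},\ldots,\B^{(k)}$ of length $n$ with a common sum, and $\theta\in[1/n,1/4]$\\
{\bf Output:} a coupling of the vectors, or ``infeasible''
\begin{algorithmic}[1]
\STATE Solve (\ref{eq:LP}) as in Lemma~\ref{lem:LP}; if it has no solution, return ``infeasible''
\STATE $W\leftarrow W(x)$
\FOR{$i=1$ {\bf to} $k$}
\STATE Pack a submultiset of $W$ into $\B^{(i)}$ as in Lemma~\ref{lem:fill}
\ENDFOR
\STATE Return the coupling that Lemma~\ref{lem:repair} builds from these $k$ packings
\end{algorithmic}
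\caption{Coupling by rounding the configuration program}
\label{algo}
\end{algorithm}

\begin{theorem}\label{th:cap}
Algorithm~\ref{algo} runs in polynomial time. If $\M^*$ is an admissible coupling, then the algorithm returns a coupling $\M$ with
$$H(\M)\le H(\M^*)+O\bigl(\theta\log^5(1/\theta)\bigr).$$
\end{theorem}
\begin{IEEEproof}
The multiset $W$ has at most $2^E$ atoms, so all steps take polynomial time. By Lemma~\ref{lem:LP} and (\ref{eq:floor}), we have $\vol(W)\le\mu$ and $H(W)\le H(\M^*)+2\theta$.

Let $\f^{(i)}$ be the free space of the $i$-th packing. There are at most $n$ inactive bins, and fewer than $2^{\ell+1}$ bins of class $\ell$. Lemma~\ref{lem:fill} therefore gives
\begin{equation}\label{eq:envelope}
\Phi_t(\f^{(i)})\le n\min\{n^{-2},t\}+\sum_{\ell\ge\ell_0}\min\{C\ell^42^{-\ell},\,2^{\ell+1}t\}.
\end{equation}
The right-hand side does not depend on $i$. Taking $t=1$ shows that the quantity $\delta$ of Lemma~\ref{lem:repair} is $O(\theta\log^4(1/\theta))$.

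Now integrate (\ref{eq:envelope}) over $(0,1]$ against $dt/t$. By (\ref{eq:int}), the first term contributes $(1+2\ln n)/n\le\theta+2\varphi(\theta)$. Splitting the range at $t=4^{-\ell}$, we see that the term of index $\ell$ contributes at most
$$2^{\ell+1}4^{-\ell}+C\ell^42^{-\ell}\ln(4^\ell)=O(\ell^52^{-\ell}).$$
The sum of these contributions is $O(\ell_0^52^{-\ell_0})=O(\theta\log^5(1/\theta))$. Lemma~\ref{lem:repair} completes the proof.
\end{IEEEproof}

\medskip
Our main result follows.

\begin{theorem}\label{th:main}
There is a deterministic polynomial-time algorithm that, given any number $k\ge2$ of probability distributions $\p^{(1)},\ldots,\p^{(k)}$, returns a coupling $\M$ of them with
$$H(\M)\le\OPT+O\bigl(\tau\log^5(2/\tau)\bigr),\qquad \tau=\min_i\max_jp^{(i)}_j .$$
\end{theorem}
\begin{IEEEproof}
Let $\M^*$ be an optimal vertex. Each of its entries is at most the largest entry of every marginal, and hence at most $\tau$. Also $\tau\ge1/n$. If $\tau\le1/4$, then $\M^*$ is admissible for $\theta=\tau$ by Fact~\ref{fact:vertex}, and Theorem~\ref{th:cap} applies.

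If $\tau>1/4$, a constant error suffices, and we use Lemma~\ref{lem:greedy}. Subadditivity gives $\Phi_t(\p^{(i)})\le\Phi_t(\M^*)$ for all $i$. By (\ref{eq:int}), the entropy obtained is at most $\OPT+1$.
\end{IEEEproof}

\subsection{The analysis of Algorithm \ref{algo}: technical lemmas}\label{sec:lemmas}

We prove three lemmas and then deduce Lemma~\ref{lem:fill}. Consider a class $\ell$, and put $u=2^{-\ell}$. A size $s\le u$ is \emph{coarse} for this class if $s\ge u^2$, and \emph{fine} otherwise. By Definition~\ref{def:conf}, every coarse size is a multiple of $u^4$. In particular, there are at most $u^{-3}$ coarse sizes.

\begin{definition}
A \emph{bundle} is a pair $(m,s)$, where $m$ is a power of two (possibly $1$) and $s$ is a coarse size. It stands for $m$ atoms of size $s$. A \emph{pattern} is a list of bundles. The count vector and the volume of a pattern are those of the multiset for which it stands.
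\end{definition}

In a pattern of volume at most $1$, every bundle has $m\le u^{-2}$. So $m$ takes at most $2\ell+1$ values. The first lemma combines the exchange argument of Eisenbrand and Shmonin \cite{ES} with the gluing of equal items, which was used for bin packing by Rothvoss \cite{R13}.

\begin{lemma}\label{lem:bundle}
Let $y$ be given as a convex combination of multisets of coarse sizes, each of volume at most $b\le1$. Then $y$ is a convex combination of the count vectors of at most $u^{-3}+1$ patterns, each with volume at most $b$ and with at most $4\ell$ bundles. This combination can be found in time polynomial in $1/u$ and in the length of the data.
\end{lemma}
\begin{IEEEproof}
Initially, regard every atom as a bundle with $m=1$. Each pattern then has at most $u^{-2}$ bundles.

Suppose that a pattern has more than $4\ell$ bundles, and fix $4\ell+1$ of them. They have $2u^{-4}$ subsets. The volumes of these subsets are multiples of $u^4$ in $[0,1]$, so two distinct subsets have the same volume. Removing their intersection gives disjoint nonempty sets $A$ and $A'$ of bundles with equal volume. Form one new pattern by deleting the bundles of $A'$ and replacing each $(m,s)\in A$ by $(2m,s)$. Form a second one by exchanging the roles of $A$ and $A'$. Both have the same volume as the old pattern, and fewer bundles. The average of their count vectors is the old count vector.

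In each round, apply this replacement once to every pattern with more than $4\ell$ bundles. Then pass to a basic solution of the linear system that expresses $y$ as a convex combination of the current patterns. This leaves at most $u^{-3}+1$ patterns, with coefficients of polynomial length. At most $u^{-2}$ rounds are needed.
\end{IEEEproof}

The second lemma is iterated rounding in the style of \cite{KK}, stated as a discrepancy bound as in \cite{EPR}.

\begin{lemma}\label{lem:select}
Let $T$ be a linearly ordered set. For each $j$ in a finite set, suppose we are given a probability distribution on a finite family of \emph{options}. Every option has a rational value and is a list of at most $d$ elements of $T$. Let $\nu$ be the total number of options. In polynomial time one can choose one option for each $j$ so that:
\begin{enumerate}
\item the total value of the chosen options is at least its expectation;
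\item for every interval $I$ of $T$, the number of occurrences of elements of $I$ in the chosen options differs from its expectation by $O(d\log(2\nu))$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We modify the probabilities in rounds. Suppose that $g>0$ options have probability strictly between $0$ and $1$. Only these probabilities are variables in the current round. They belong to at most $g/2$ indices $j$. List the at most $gd$ occurrences of elements of $T$ in these options, in the order of $T$. Cut the list into consecutive blocks of $4d$ occurrences, leaving a shorter remainder. There are at most $g/4$ blocks.

Give each occurrence the probability of its option as a weight. Require that the variables be nonnegative, that the probabilities for each $j$ sum to one, and that each block keep its current total weight. These conditions define a polytope that contains the current point. Move to a vertex that maximizes the expected value. There are at most $3g/4$ equations, so at most $3g/4$ variables are positive at that vertex.

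The expected value has not decreased. The listed occurrences of an interval $I$ consist of whole blocks and fewer than $8d$ further occurrences, so their total weight changes by less than $8d$. After at most $1+\log_{4/3}\nu$ rounds, all probabilities are $0$ or $1$.
\end{IEEEproof}

The third lemma turns the chosen bundles into actual atoms. Its conclusion does not depend on $m$, and this is what allows bins much larger than $\theta$. Selecting a run of consecutive atoms with a prescribed mean is a discrete version of the shadow of an atom in martingale transport \cite{BJ}.

\begin{lemma}\label{lem:window}
Let $m,D\ge1$ be integers. Let $A$ be a multiset of atoms in $(0,u]$, and let $Q$ be a multiset of $F\ge1$ \emph{requests} in $(0,u]$. Suppose that
$$|N_A(t)-mN_Q(t)|\le mD\qquad\text{for all }t>0 .$$
In polynomial time one can assign disjoint submultisets $A_\sigma$ of $A$ to all but at most $4D$ of the requests $\sigma$, so that $\vol(A_\sigma)\le m\sigma$ and
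$$\sum_{\sigma\ \mathrm{served}}\bigl(m\sigma-\vol(A_\sigma)\bigr)\le4Du\,(1+\ln F).$$
\end{lemma}
\begin{IEEEproof}
We serve the requests one at a time. Let $\sigma_1\ge\cdots\ge\sigma_G$ be the requests that remain. We maintain the following conditions for every $h=1,\ldots,G$:
\begin{itemize}
\item[(a)] at least $m(h-D)$ of the remaining atoms are greater than or equal to $\sigma_h$;
\item[(b)] at most $m(h+D-1)$ of the remaining atoms are greater than $\sigma_h$.
\end{itemize}
They hold initially, by the hypothesis at $t=\sigma_h$ and at $t$ slightly above $\sigma_h$.

Stop if $G\le4D$. Otherwise,
$$\sum_{j=2D+1}^{G-2D}(\sigma_{j-2D}-\sigma_{j+2D})\le\sigma_1+\cdots+\sigma_{4D}\le4Du .$$
So we can choose $j$ with $2D<j\le G-2D$ and
\begin{equation}\label{eq:narrow}
\sigma_{j-2D}-\sigma_{j+2D}\le\frac{4Du}{G-4D}.
\end{equation}
List the remaining atoms in nonincreasing order, and cut the list into blocks of $m$ atoms, numbered from $1$. Apply (a) with $h=j+2D$ and (b) with $h=j-2D$. They show that the blocks $j-D,\ldots,j+D$ exist, and that all their atoms lie in $[\sigma_{j+2D},\sigma_{j-2D}]$. Apply both conditions with $h=j$. They show that block $j-D$ has volume at least $m\sigma_j$, and that block $j+D$ has volume at most $m\sigma_j$.

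Slide a window of $m$ consecutive atoms from block $j-D$ to block $j+D$, one position at a time. Stop at the first position where its volume is at most $m\sigma_j$, and assign the window to $\sigma_j$. At the starting position this can happen only with equality. Each move exchanges one atom for another, and so lowers the volume by at most $\sigma_{j-2D}-\sigma_{j+2D}$. The shortfall is therefore bounded by (\ref{eq:narrow}).

We check (a) and (b) after removing $\sigma_j$ and the window. If $h<j$, the request $\sigma_h$ keeps its index. Condition (b) is immediate. Condition (a) persists because the first $m(h-D)$ atoms precede block $j-D$. If $h>j$, the index of $\sigma_h$ becomes $h-1$. Condition (a) holds because only $m$ atoms were removed. For (b), note that the first $m(h+D-1)$ positions contained all the atoms greater than $\sigma_h$, and also the whole window. Hence at most $m(h+D-2)$ such atoms remain, as required.

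Summing (\ref{eq:narrow}) over $G=4D+1,\ldots,F$ gives the stated bound.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:fill}]
Fix $i$, and write $b_j$ and $y^j$ for $b^{(i)}_j$ and $y^{ij}$. Inactive bins are left empty.

\emph{Step 1: sharing out the atoms.} For every bin $j$ of class $\ell$, apply Lemma~\ref{lem:bundle} to the coarse part of $y^j$. This gives a random pattern of volume at most $b_j$. For $m=1,2,4,\ldots,2^{2\ell}$, let $x^{\ell,m}_s$ be $m$ times the expected number of bundles $(m,s)$ in the patterns of class $\ell$. Let $x^{\ell,0}$ be the sum of the fine parts of the $y^j$ over the class. Then
$$\sum_{\ell}\sum_{m}x^{\ell,m}=\sum_jy^j\le x .$$
Lemma~\ref{lem:share} provides disjoint submultisets $W^{\ell,m}$ of $W(x)$. We can now treat each class separately.

Fix $\ell$, and let $u=2^{-\ell}$. Sums over $j$ below range over the bins of this class, of which there are fewer than $2/u$. Put
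$$V=\sum_{m\ge1}\vol(x^{\ell,m}),\qquad V_0=\vol(x^{\ell,0}).$$
By the definition of a configuration,
\begin{equation}\label{eq:slack}
\sum_jb_j-V-V_0\le2u\sum_jb_j\le2u .
\end{equation}

\emph{Step 2: choosing the patterns.} Order the bundles first by $m$ and then by $s$. Apply Lemma~\ref{lem:select} with the patterns as options and their volumes as values. Here $d=4\ell$ and $\nu\le(2/u)(u^{-3}+1)=2^{O(\ell)}$. We obtain a pattern $P_j$ for each bin, with $\sum_j\vol(P_j)\ge V$.

Let $Q_m$ be the multiset that has one request $s$ for each bundle $(m,s)$ in the chosen patterns. For fixed $m$ and $t$, the bundles $(m,s)$ with $s\ge t$ form an interval. Hence $|N_{Q_m}(t)-N_{x^{\ell,m}}(t)/m|=O(\ell^2)$. Together with (\ref{eq:share}), this gives an integer $D=O(\ell^2)$ such that
$$|N_{W^{\ell,m}}(t)-mN_{Q_m}(t)|\le mD\qquad\text{for all }m\ge1\text{ and }t>0 .$$

\emph{Step 3: serving the bundles.} Apply Lemma~\ref{lem:window} to $W^{\ell,m}$ and $Q_m$, for each $m\ge1$ with $Q_m$ nonempty. Put the atoms assigned to a request into the bin whose pattern contains the corresponding bundle. No bin overflows, because $\vol(P_j)\le b_j$. There are $2\ell+1$ values of $m$, and $|Q_m|\le8\ell/u$. So $O(\ell^3)$ bundles are unserved, and the served bundles have total shortfall $O(\ell^4u)$. Call a bin \emph{exceptional} if its pattern has an unserved bundle.

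\emph{Step 4: using the remaining atoms of $W^{\ell,m}$, $m\ge1$.} Add these atoms to bins of the class, in any order, until none of those left fits anywhere. We claim that the packed volume is now at least
\begin{equation}\label{eq:coarse}
V-O(\ell^4u).
\end{equation}
If no atom is left, the packed volume is at least $V-2u(2\ell+1)$, by Lemma~\ref{lem:share}. Otherwise, some atom of size at most $u$ fits nowhere. Every exceptional bin then holds more than $b_j-u\ge\vol(P_j)-u$. Every other bin holds at least $\vol(P_j)$ minus the shortfalls of its bundles. There are $O(\ell^3)$ exceptional bins, so summing over the class gives (\ref{eq:coarse}).

\emph{Step 5: using the atoms of $W^{\ell,0}$.} Add these atoms in the same way. By Lemma~\ref{lem:share}, they have size at most $u^2$ and total volume at least $V_0-2u^2$. If one of them fits nowhere, the free space of the class is at most $(2/u)u^2=2u$. If all of them fit, the free space is $O(\ell^4u)$, by (\ref{eq:slack}) and (\ref{eq:coarse}).

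Since $1/u\le n^2$ and $\sum_sx_s\le2^E$, all five steps take polynomial time.
\end{IEEEproof}

\subsection{How Algorithm \ref{algo} works: an informal description}\label{sec:informal}

The linear program chooses one fractional supply of atoms that nearly fills every marginal. We round this supply once, and then let each marginal pack it independently. The task is to waste only about $\tau$ of the space.

Consider roughly $1/b$ bins of capacity $b$, to be filled with atoms of size about $\tau\le b$. Rounding in the manner of Karmarkar and Karp discards a few whole bins, and loses about $b$. Filling the bins greedily loses one atom per bin, or $\tau/b$ in all. When $b=\sqrt\tau$, both methods lose $\sqrt\tau$. Such bins cannot be ignored, since only one marginal is known to have small entries.

Lemma~\ref{lem:bundle} describes the contents of a bin by logarithmically many bundles, however many atoms the bin holds. After Lemma~\ref{lem:select}, supply and demand differ by only a few bundles. A bundle may be large, so we cannot afford to serve every request with slightly smaller atoms. Instead, Lemma~\ref{lem:window} mixes larger and smaller atoms so that their errors cancel. It also serves the requests in an order that keeps the remaining errors summable. A few bins are left with unserved bundles, and they are filled greedily at the price of one atom each.

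Finally, the waste in class $\ell$ decays almost like $2^{-\ell}$. Only the first few classes matter, which is why $n$ disappears from the error.

\section{Extending the Result to Distributions with Large Entries}\label{sec:large}

Theorem~\ref{th:main} gives no gain if every marginal has a large entry. We now show that only the large entries need to be treated by enumeration.

\begin{theorem}\label{th:large}
Let $\theta\in(0,1/4]$ be rational, and let $r$ be the total number of entries of $\p^{(1)},\ldots,\p^{(k)}$ that exceed $\theta$. A coupling $\M$ with
$$H(\M)\le\OPT+O\bigl(\theta\log^5(1/\theta)\bigr)$$
can be found deterministically in time
$$\min\bigl\{(2^r/\theta)^{O(r)},\ (1/\theta)^{O(kr)}\bigr\}\cdot(\LL/\theta)^{O(1)},$$
where the input length $\LL$ includes the encoding of $\theta$.
\end{theorem}
\begin{IEEEproof}
Pad the marginals with zeros so that $n\ge1/\theta$. Call a cell of the joint array \emph{heavy} if all its $k$ marginal entries exceed $\theta$. If $r_i$ entries of $\p^{(i)}$ exceed $\theta$, then the number of heavy cells is $K=\prod_ir_i\le\min\{2^r,\theta^{-k}\}$.

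Enumerate all nonnegative arrays $\G$ with at most $r$ nonzero entries, such that these entries lie in heavy cells, are multiples of $\theta^2$, and give marginals not exceeding the $\p^{(i)}$. There are at most $(1+K\theta^{-2})^r$ candidates. For each $\G$, subtract its marginals from the $\p^{(i)}$, and run Algorithm~\ref{algo} on the resulting vectors. If it returns a coupling $\M'$, then $\G+\M'$ is a coupling of the original marginals. Output the best of these couplings, comparing entropies to precision $\theta$.

Let $\M^*$ be an optimal vertex. Its entries above $\theta$ lie in heavy cells. Their columns in the constraint matrix are linearly independent and are supported on $r$ rows. So there are at most $r$ such entries, and clearly fewer than $1/\theta$. Round each of them, say $w$, down to a multiple $w'$ of $\theta^2$. The numbers $w'$ form one of the candidates $\G$, and $\M^*-\G$ is admissible for the corresponding vectors. Moreover,
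$$\varphi(w')+\varphi(w-w')\le\varphi(w)+\theta^2+\varphi(\theta^2).$$
Thus $H(\G)+H(\M^*-\G)\le\OPT+O(\theta\log(1/\theta))$. The result follows from Theorem~\ref{th:cap} and the inequality $H(\G+\M')\le H(\G)+H(\M')$.
\end{IEEEproof}

For error $\varepsilon\le1/2$ it suffices to take $\theta$ of order $\varepsilon/\log^5(1/\varepsilon)$. The running time is then polynomial in both $\LL$ and $1/\varepsilon$ whenever $r$ is bounded. Since $r<k/\theta$ always holds, for fixed $k$ even the worst case stays within the time bound of \cite{W26}.

\section{How Far the Error Can Be Reduced}\label{sec:hard}

We finally show that Theorem~\ref{th:main} is nearly optimal. The proof pads the reduction from {\sc 3-Partition} used in \cite{KSS15}. Recall that the Exponential Time Hypothesis (ETH) \cite{IPZ} implies that {\sc 3-Sat} on $v$ variables cannot be solved in time $2^{o(v)}$.

\begin{theorem}\label{th:hard}
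The following statements hold even if $k=2$, one marginal is uniform, and no entry of either marginal exceeds $\tau$.
\begin{enumerate}
\item For all fixed $\eta,C'>0$, it is NP-hard to find a coupling of entropy at most $\OPT+C'\tau^{1+\eta}$.
\item Under ETH, there is a constant $c$ such that no polynomial-time algorithm always finds a coupling of entropy at most $\OPT+\tau/\log^c(2/\tau)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
An instance of {\sc 3-Partition} consists of positive integers $B,a_1,\ldots,a_{3h}$, with $B/4<a_j<B/2$ and $\sum_ja_j=hB$. It asks whether the $a_j$ can be divided into $h$ groups of sum $B$. The problem is NP-complete even when the numbers are written in unary \cite{GJ}. For an integer $N\ge h$, let $\q$ be uniform on $N$ points, and let
$$\p=\frac1{NB}\,\bigl(a_1,\ldots,a_{3h},\underbrace{B,\ldots,B}_{N-h}\bigr).$$
Then $\tau=1/N$, and no entry exceeds $\tau$. A coupling with a single nonzero entry in each row exists exactly when the instance is solvable, since the last $N-h$ rows must then fill whole columns. In that case $\OPT=H(\p)$.

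Suppose that the instance is not solvable, and let $[m_{ij}]$ be an optimal vertex. By Fact~\ref{fact:vertex}, its entries are multiples of $1/(NB)$. Some row, of sum $a/(NB)$ say, has two nonzero entries. All entries of that row are therefore at most $(a-1)/(NB)$, and
$$\OPT-H(\p)=\sum_{i,j}m_{ij}\ln\frac{p_i}{m_{ij}}\ge\frac{a}{NB}\ln\frac a{a-1}\ge\frac\tau B .$$
So any coupling $\M$ with error at most $\tau/(2B)$ decides the instance: it is enough to evaluate $H(\M)-H(\p)$ to precision $\tau/(8B)$.

For the first statement, take $N=\max\{h,\lceil(2C'B)^{1/\eta}\rceil\}$. This is polynomially bounded, and it gives $C'\tau^{1+\eta}\le\tau/(2B)$.

For the second, reduce a {\sc 3-Sat} formula on $v\ge2$ variables to {\sc 3-Partition}, with $h,B\le v^\alpha$ for an absolute constant $\alpha$. Take $N=\max\{h,2^{\lceil\sqrt v\rceil}\}$ and $c=2\alpha+2$. Then $\log^c(2/\tau)\ge v^{\alpha+1}\ge2B$. A polynomial-time algorithm with the stated error would decide the formula in time $2^{O(\sqrt v)}$.
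\end{IEEEproof}

Under ETH, the best error attainable in polynomial time, as a function of $\tau$, thus lies between $\tau/\log^c(2/\tau)$ and $O(\tau\log^5(2/\tau))$. We do not know whether error $O(\tau)$ can be attained.

\appendix[A Numerical Example]

We illustrate the basic steps of Lemmas~\ref{lem:bundle} and \ref{lem:window}, with all sizes scaled to integers.

The pattern $\{(1,7),(1,5),(2,6)\}$ has volume $24$. Its first two bundles together have the same volume as the third. The step of Lemma~\ref{lem:bundle} replaces it by the average of $\{(2,7),(2,5)\}$ and $\{(4,6)\}$. Each of these has volume $24$ and fewer bundles, and the mean count vector is unchanged.

For Lemma~\ref{lem:window}, take $m=3$, $D=1$, $Q=(9,8,6,4,3)$ and
$$A=(10,9,9\mid 8,8,7\mid 7,7,5\mid 5,4,4\mid 3,3,2).$$
One checks that $|N_A(t)-3N_Q(t)|\le2$ for all $t>0$. The request served is $\sigma_3=6$, whose target volume is $18$. As the window slides from the second block, its volumes are $23,22,21,19,17$. The request therefore receives $(7,5,5)$, with shortfall $1$. Serving it with the fourth block, the first one that has no atom above $6$, would have left a shortfall of $5$.

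\begin{thebibliography}{99}
\bibitem{BJ} M. Beiglb\"ock and N. Juillet, ``On a problem of optimal transport under marginal martingale constraints,'' \emph{Ann. Probab.}, vol. 44, 2016.
\bibitem{CGV17} F. Cicalese, L. Gargano, and U. Vaccaro, ``How to find a joint probability distribution of minimum entropy (almost) given the marginals,'' arXiv:1701.05243, 2017.
\bibitem{CGV19} F. Cicalese, L. Gargano, and U. Vaccaro, ``Minimum-entropy couplings and their applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{C22} S. Compton, ``A tighter approximation guarantee for greedy minimum entropy couplings,'' in \emph{Proc. ISIT}, 2022.
\bibitem{C25} S. Compton, ``Efficient $\varepsilon$-approximate minimum-entropy couplings,'' arXiv:2509.19598, 2025.
\bibitem{CKQGK} S. Compton, D. Katz, B. Qi, K. Greenewald, and M. Kocaoglu, ``Minimum-entropy coupling approximation guarantees beyond the majorization barrier,'' in \emph{Proc. AISTATS}, 2023.
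\bibitem{EPR} F. Eisenbrand, D. P\'alv\"olgyi, and T. Rothvoss, ``Bin packing via discrepancy of permutations,'' \emph{ACM Trans. Algorithms}, vol. 9, 2013.
\bibitem{ES} F. Eisenbrand and G. Shmonin, ``Carath\'eodory bounds for integer cones,'' \emph{Oper. Res. Lett.}, vol. 34, 2006.
\bibitem{frechet} M. Fr\'echet, ``Sur les tableaux de corr\'elation dont les marges sont donn\'ees,'' \emph{Ann. Univ. Lyon, Sect. A}, vol. 14, 1951.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{Hoeff} W. Hoeffding, ``Masstabinvariante Korrelationstheorie,'' \emph{Schriften Math. Inst. Univ. Berlin}, vol. 5, 1940.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.
\bibitem{KK} N. Karmarkar and R. M. Karp, ``An efficient approximation scheme for the one-dimensional bin-packing problem,'' in \emph{Proc. FOCS}, 1982.
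\bibitem{ko+} M. Kocaoglu, A. G. Dimakis, S. Vishwanath, and B. Hassibi, ``Entropic causal inference,'' in \emph{Proc. AAAI}, 2017.
\bibitem{KSS15} M. Kova\v{c}evi\'c, I. Stanojevi\'c, and V. \v{S}enk, ``On the entropy of couplings,'' \emph{Inf. Comput.}, vol. 242, 2015.
\bibitem{Li21} C. T. Li, ``Efficient approximate minimum entropy coupling of multiple probability distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{R13} T. Rothvoss, ``Approximating bin packing within $O(\log OPT\cdot\log\log OPT)$ bins,'' in \emph{Proc. FOCS}, 2013.
\bibitem{stego} C. Schroeder de Witt, S. Sokota, J. Z. Kolter, J. Foerster, and M. Strohmeier, ``Perfectly secure steganography using minimum entropy coupling,'' in \emph{Proc. ICLR}, 2023.
\bibitem{ST} D. B. Shmoys and \'E. Tardos, ``An approximation algorithm for the generalized assignment problem,'' \emph{Math. Program.}, vol. 62, 1993.
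\bibitem{V12} M. Vidyasagar, ``A metric between probability distributions on finite sets of different cardinalities and applications to order reduction,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{W26} H. Wang, ``The approximation complexity of minimum-entropy and concave-cost couplings,'' arXiv:2612.12535, 2026.
\end{thebibliography}

\end{document}
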